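# Almost Polynomial Conditioning of Neural Tangent Kernels for Oblivious Trees of Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Training guarantees based on the *Neural Tangent Kernel* (NTK) depend on the smallest eigenvalue of the kernel matrix. For axis-aligned soft trees, this eigenvalue can vanish even when all records are distinct. We show that a suitable choice of architectures removes the problem on every dataset with binary or binarized features. Given $N$ distinct records, a polynomial-time procedure selects $N$ oblivious architectures of depth at most $\lfloor\log_2N\rfloor$. For fixed hyperparameters and any number of features, their mixture has smallest eigenvalue at least $N^{-O(\log\log N)}$. Earlier techniques give $N^{-O(\log N)}$, and the depth is optimal for trees that stay axis-aligned.

The proof rests on a new combinatorial theorem. Every set system whose Venn diagram has $m$ regions has an inclusion–exclusion formula with $\pm1$ coefficients and at most $m^{(1+o(1))\ln\ln m}$ terms. This improves the bound $m^{O(\log^2n)}$ of Goaoc et al. for $n$ sets. Our formula satisfies the Bonferroni inequalities, and among such formulas the exponent is optimal up to a factor $2+o(1)$. Whether the eigenvalue bound can be made polynomial remains open.

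## 1. Introduction

An *oblivious tree* applies one splitting rule to all nodes of the same depth. Such trees are cheap to evaluate, and they are the weak learners of CatBoost (Prokhorenkova et al., 2018) and NODE (Popov et al., 2020). The restriction is nevertheless severe. An ordinary tree with $N$ leaves can separate any $N$ distinct records, while an oblivious tree with $N$ leaves reads only $\log_2N$ features.

Kanoh & Sugiyama (2024) derived the NTK (Jacot et al., 2018) of axis-aligned soft tree ensembles. They showed that oblivious trees reproduce the kernel of any architecture up to a constant, and proposed choosing a mixture of architectures by Multiple Kernel Learning (MKL). Two difficulties remain. Their conversion preserves depth, so it can turn a tree with $N$ leaves into trees with $2^{N-1}$ leaves. Their description of training also requires a positive definite kernel matrix, and they report rank deficiency on three datasets when only pairwise interactions are used. Both difficulties lead to one question: *can oblivious trees of moderate size give a well-conditioned kernel on every dataset?*

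For neural networks, the smallest eigenvalue of the NTK has been bounded for random or separated inputs (Oymak & Soltanolkotabi, 2020; Nguyen et al., 2021). Those arguments use units that read all features. For shallow trees, the corresponding task is to express the indicator of one record through short rules with small coefficients.

Rules of length $\lfloor\log_2N\rfloor$ suffice if the coefficients are unrestricted (Frankl & Pach, 1983). The best quantitative result known to us comes from the partial identification graphs of Wigderson & Yehudayoff (2016), which give coefficients of total size $N^{O(\log N)}$. They also showed that their method cannot go below $N^{\Omega(\log\log N)}$. Their application, noisy population recovery, was later improved by Lovett & Zhang (2015) and De et al. (2016). Those improvements use tests that read all coordinates, so they do not produce shallow trees.

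A closely related problem arises in combinatorics. Goaoc et al. (2015) showed that $n$ sets with $m$ Venn regions admit an inclusion–exclusion formula with $m^{O(\log^2n)}$ terms and $\pm1$ coefficients. They also gave examples that require total coefficient size $m^{2-o(1)}$.

We lower the exponent in both problems to order $\log\log$. The results are the following.

- **A dimension-free bound on the smallest eigenvalue.** For any $N$ distinct binary records, we find in polynomial time $N$ oblivious architectures with at most $N$ leaves each, whose NTK has smallest eigenvalue at least $N^{-O(\log\log N)}$ (Theorem 3.1). Gradient flow on a finite ensemble then fits arbitrary bounded labels in almost polynomial time (Corollary 3.3).

- **Inclusion–exclusion formulas of almost polynomial size.** We construct formulas with at most $m^{(1+o(1))\ln\ln m}$ terms, each an intersection of at most $\log_2(m+1)$ sets (Theorem 3.2). Among formulas that satisfy the Bonferroni inequalities, the worst-case size is $m^{\Theta(\log\log m)}$, so polynomial size is impossible in that class (Theorem 4.2).

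- **Necessity of the depth and of architecture search.** For trees that stay axis-aligned, smaller depth can force a singular kernel. With $N$ features, any mixture of polylogarithmic depth fixed before seeing the data has normalized smallest eigenvalue at most $N^{-\Omega(\log N)}$ on some dataset (Proposition 4.1).

- **Consequences beyond trees.** The same bound controls the recovery of sparse distributions from marginals of logarithmic order, the coefficients of bounded sparse multilinear polynomials, and the Möbius function of a finite lattice (Corollary 4.3).

## 2. Preliminaries

We recall the model and the kernel of Kanoh & Sugiyama (2024).

### 2.1. Soft Tree Ensembles

Fix $\alpha,\beta>0$ and let $\sigma(c)=\frac12\operatorname{erf}(\alpha c)+\frac12$. An oblivious architecture of depth $k$ is a set $S=\{s_1,\dots,s_k\}\subseteq[F]$ of features. Depth $d$ has parameters $\boldsymbol w_d\in\mathbb R^F$ and $b_d\in\mathbb R$. With $z_d=\boldsymbol w_d^\top\boldsymbol x+\beta b_d$, an input reaches the leaf $\ell\in\{0,1\}^k$ with probability

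$$\mu_\ell(\boldsymbol x)=\prod_{d=1}^k\sigma(z_d)^{\ell_d}\,(1-\sigma(z_d))^{1-\ell_d}.$$

A tree of depth zero is a single leaf. An ensemble of $M$ trees with leaf values $\pi_{m,\ell}$ predicts

$$f(\boldsymbol x)=\frac1{\sqrt M}\sum_{m=1}^M\sum_\ell\pi_{m,\ell}\,\mu_{m,\ell}(\boldsymbol x).$$

The parameters $w_{d,s_d}$, $b_d$ and $\pi_{m,\ell}$ start as independent standard Gaussians, and the other entries of $\boldsymbol w_d$ start at zero. Under AAA (always axis-aligned) those entries stay zero. Under AAI (axis-aligned at initialization) they are trained.

### 2.2. Neural Tangent Kernels

Let $\boldsymbol r=(f(\boldsymbol x_i)-y_i)_{i\in[N]}$ be the residual and $\boldsymbol J$ its Jacobian with respect to the trainable parameters $\boldsymbol\theta$. Gradient flow on the mean squared error is

$$\frac{\partial\boldsymbol\theta_\tau}{\partial\tau}=-\frac1N\boldsymbol J^\top\boldsymbol r_\tau,\tag{1}$$

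and the NTK matrix is $\boldsymbol J\boldsymbol J^\top$. For independent standard Gaussians $u,v$, put

$$\mathcal T_s=\mathbb E[\sigma(ux_s+\beta v)\,\sigma(ux'_s+\beta v)],$$

and define $\dot{\mathcal T}_s$ in the same way with $\dot\sigma$ in place of $\sigma$. Let $\Sigma_s=x_sx'_s+\beta^2$ under AAA and $\Sigma_s=\boldsymbol x^\top\boldsymbol x'+\beta^2$ under AAI.

**Theorem 2.1** (Kanoh & Sugiyama, 2024, Theorem 3.1, Proposition 3.1 and Appendix C)**.** *For any axis-aligned architecture, oblivious or not, the NTK at initialization converges in probability as $M\to\infty$ to a kernel $\Theta(\boldsymbol x,\boldsymbol x')$ that is a sum over root-to-leaf paths. A path with features $s_1,\dots,s_k$ contributes*

$$\prod_{d=1}^k\mathcal T_{s_d}+\sum_{d=1}^k\Sigma_{s_d}\dot{\mathcal T}_{s_d}\prod_{d'\ne d}\mathcal T_{s_{d'}},\tag{2}$$

*where the first term comes from the leaf parameter, and*

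$$\mathcal T_s=\frac14+\frac1{2\pi}\arcsin\frac{\alpha^2(x_sx'_s+\beta^2)}{\sqrt{(\alpha^2(x_s^2+\beta^2)+\frac12)(\alpha^2(x_s'^2+\beta^2)+\frac12)}}.$$

*A mixture of architectures has the average of their kernels, weighted by their proportions.*

Every summand in (2) is a product of positive semidefinite kernels and is therefore positive semidefinite. We write $\boldsymbol H$ for the limiting kernel matrix on the training inputs.

## 3. The Theory of the Smallest Eigenvalue for Oblivious Trees

Section 3.1 fixes the setting and Section 3.2 states the eigenvalue bound. Section 3.3 gives the combinatorial theorem behind it, and Section 3.4 treats finite ensembles. The proofs are in Appendices A–C.

### 3.1. Setup on Binary Features

The inputs are $N\ge2$ distinct vectors in $\{-1,1\}^F$. Any table with distinct rows can be put in this form. A categorical column is one-hot encoded, and a numerical column is replaced by its comparisons with thresholds between consecutive observed values. Each new feature is an ordinary hard axis-aligned split. The encoding may increase $F$, but the eigenvalue bound does not depend on $F$.

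On such inputs, $2\mathcal T_s$ equals $q_+$ if $x_s=x'_s$ and $q_-$ otherwise, where

$$q_\pm=\frac12+\frac1\pi\arcsin\frac{\alpha^2(\beta^2\pm1)}{\alpha^2(\beta^2+1)+\frac12},\qquad 0<q_-<q_+<1.$$

Set $\kappa=q_+-q_-$ and $D=\lfloor\log_2N\rfloor$.

Call an integer sequence $t_1>t_2>\dots>t_k\ge1$ *admissible* if

$$\sum_{j=1}^k\binom{t_j+j-1}{j}\le N-1.\tag{3}$$

Let $B(N)$ be the number of admissible sequences, including the empty one. Lemma A.2 shows that every admissible sequence has length at most $D$ and that

$$B(N)\le N^{\ln\ln N+O(\ln\ln\ln N)}.\tag{4}$$

### 3.2. The NTK Induced by Selected Oblivious Trees

**Theorem 3.1.** *There is a deterministic algorithm, running in time polynomial in $N$ and $F$, with the following property. Given $N$ distinct vectors in $\{-1,1\}^F$, it returns a list of $N$ oblivious architectures of depth at most $D$ whose uniform mixture satisfies*

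$$\lambda_{\min}(\boldsymbol H)\ \ge\ \lambda_N:=\frac{\kappa^D}{4N^3B(N)^2}$$

*under both AAA and AAI. The bound already holds for the contribution of the leaf parameters. For fixed $\alpha$ and $\beta$, we have $\lambda_N\ge N^{-(2+o(1))\ln\ln N}$.*

The algorithm reads neither the labels nor the hyperparameters, and it does not enumerate the $\binom FD$ candidate architectures.

The bound is not an effect of scaling. Under AAA, an oblivious tree of depth $k$ has diagonal kernel value $q_+^k+Ckq_+^{k-1}$ with $C=C(\alpha,\beta)$, which is bounded in $k$. The condition number of $\boldsymbol H$ under AAA is therefore also at most $N^{O(\log\log N)}$.

### 3.3. Short Inclusion–Exclusion Formulas

Fix one record, and represent every other record by the set of features on which the two differ. Isolating the fixed record then means distinguishing the empty set from $N-1$ nonempty sets.

**Theorem 3.2.** *Let $\mathcal A$ be a family of at most $N-1$ nonempty subsets of a finite set $U$. There is a family $\mathcal S$ of at most $B(N)$ subsets of $U$, each of size at most $D$, such that $\emptyset\in\mathcal S$ and*

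$$\sum_{S\in\mathcal S,\ S\subseteq A}(-1)^{|S|}=\mathbb 1[A=\emptyset]\qquad\text{for all }A\in\mathcal A\cup\{\emptyset\}.\tag{5}$$

*Its truncations satisfy the Bonferroni inequalities*

$$(-1)^k\sum_{S\in\mathcal S,\ S\subseteq A,\ |S|\le k}(-1)^{|S|}\ \ge\ 0\qquad\text{for all }A\in\mathcal A,\ k\ge0.\tag{6}$$

For the classical form, take sets $E_1,\dots,E_n$ whose Venn diagram has $m$ nonempty regions inside their union. Let $\mathcal A$ consist of the index sets of these regions, and put $N=m+1$. Then (5) becomes

$$\mathbb 1_{E_1\cup\dots\cup E_n}=\sum_{S\in\mathcal S\setminus\{\emptyset\}}(-1)^{|S|+1}\,\mathbb 1_{\bigcap_{s\in S}E_s}.$$

Since $m<2^n$, we have $\ln\ln m<\ln n$. The exponent in (4) is thus of smaller order than the exponent $\log^2n$ of Goaoc et al. (2015) in every regime.

The construction orders the elements, classifies each set by the first element it contains, and recurses. Expansions of this type are classical, and Goaoc et al. use one based on a random order. The new step is to change the order at every node. At depth $j$, we locally minimize a $j$-th binomial moment of the first positions. An exchange argument bounds the next moment in each child by the current moment in the parent. These inequalities telescope to (3).

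### 3.4. Training of Finite Ensembles

**Corollary 3.3.** *Take the inputs and architectures of Theorem 3.1, any labels $\boldsymbol y\in[-1,1]^N$, and $\delta\in(0,1)$. Put $\Lambda^2=4\alpha^2D(F'+\beta^2)$, where $F'=1$ under AAA and $F'=F$ under AAI. Use $M/N$ trees for each listed architecture, where $M$ is a multiple of $N$ and*

$$M\ge\frac{512(1+\Lambda^2)N^3}{\delta\lambda_N^3}.$$

*With probability at least $1-\delta$, gradient flow (1) on all trainable parameters satisfies*

$$\|\boldsymbol r_\tau\|\le e^{-\lambda_N\tau/(2N)}\|\boldsymbol r_0\|\qquad\text{for all }\tau\ge0.$$

Under AAA, with fixed hyperparameters, confidence and accuracy, $N^{O(\log\log N)}$ trees and training time therefore suffice for any number of features.

## 4. Insights Derived from the Eigenvalue Bound

We now examine which parts of these results can be improved, and then give further consequences. The proofs are in Appendices D–F.

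### 4.1. Necessity of Depth and of Architecture Search

On $\{-1,1\}^F$, the diagonal value $\Theta(\boldsymbol x,\boldsymbol x)$ of a mixture does not depend on $\boldsymbol x$. Denote it by $\Theta_{\rm diag}$.

**Proposition 4.1.** *Suppose $2^F\ge N$, and consider mixtures of AAA architectures of arbitrary topology.*

*(a) There are $N$ distinct inputs on which every mixture of depth less than $D$ has a singular kernel matrix.*

*(b) For every fixed mixture of depth at most $D'\le F$, there are $N$ distinct inputs on which $\lambda_{\min}(\boldsymbol H)\le(2D'/F)^D\,\Theta_{\rm diag}$.*

Part (a) is the familiar parity obstruction. Part (b) covers the uniform "Benchmark" mixture of Kanoh & Sugiyama (2024). For $F=N$ and polylogarithmic $D'$, its normalized upper bound is $N^{-(1-o(1))\log_2N}$. Choosing the architectures from the inputs thus reduces the worst-case exponent from order $\log N$ to at most order $\log\log N$.

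### 4.2. Optimality among Bonferroni Formulas

A *Bonferroni formula* for $\mathcal A$ is a choice of real weights $a_S\ge0$ with $a_\emptyset=1$ such that

$$(-1)^k\sum_{S\subseteq A,\ |S|\le k}(-1)^{|S|}a_S\ge0\qquad\text{for all }A\in\mathcal A,\ k\ge0.\tag{7}$$

Taking large $k$ of both parities shows that the full sum vanishes, so the formula is exact. Its *size* is $\sum_Sa_S$. This class includes the formulas of Theorem 3.2 and those given by the abstract tubes of Naiman & Wynn (1997).

**Theorem 4.2.** *For every sufficiently large $N$, there is a family of at most $N-1$ nonempty sets for which every Bonferroni formula has size at least $N^{(1/2-o(1))\ln\ln N}$.*

Together with Theorem 3.2, this determines the worst-case size as $N^{\Theta(\log\log N)}$. A formula of polynomial size, if one always exists, must in general violate (7).

### 4.3. Consequences beyond Tree Ensembles

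**Corollary 4.3.**

*(a) Let $g$ be a real function supported on at most $N$ strings of length $F$ over any alphabet. Let $g_S$ be its marginal on the coordinates $S$. Then*

$$\|g\|_\infty\le B(N)\max_{|S|\le D}\|g_S\|_1.$$

*(b) If a real multilinear polynomial has at most $N$ monomials and absolute value at most $1$ on $\{0,1\}^F$, then all its coefficients have absolute value at most $B(N)$.*

*(c) The Möbius function of a lattice $L$ with $N$ elements satisfies $\sum_{x\in L}|\mu_L(\hat0,x)|\le B(N)$.*

Applied to the difference of two sparse distributions, part (a) improves the factor $N^{O(\log N)}$ obtained from Wigderson & Yehudayoff (2016). Part (c) contrasts with general posets, whose Möbius functions can be exponentially large (Ziegler, 1991).

## 5. Conclusion

On any $N$ distinct binary records, $N$ oblivious architectures with at most $N$ leaves each give an NTK whose inverse has almost polynomial norm. They can be found in polynomial time without labels. For trees that stay axis-aligned, both the logarithmic depth and the dependence on the data are needed. The underlying inclusion–exclusion theorem has an exponent of optimal order among Bonferroni formulas. The main remaining question is whether other representations give a polynomial bound.

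## A. Proof of Theorem 3.2

### A.1. Stable Covers

For integers $u\ge1$ and $j\ge0$, put $\varphi_j(u)=\binom{u+j-1}{j}$. Pascal's rule gives

$$\sum_{u=1}^p\varphi_j(u)=\varphi_{j+1}(p).\tag{A.1}$$

A *cover* of a family $\mathcal B$ is a sequence $o=(o_1,\dots,o_n)$ of distinct elements such that every member of $\mathcal B$ contains one of them. The *position* $p_o(A)$ is the least $u$ with $o_u\in A$. Define

$$\Phi_j(o,\mathcal B)=\sum_{A\in\mathcal B}\varphi_j(p_o(A)).$$

Thus $\Phi_0=|\mathcal B|$, and $\Phi_1$ is the objective of min-sum set cover (Feige et al., 2004). Higher moments of the cover positions were studied by Golovin et al. (2008).

For $J\ge1$, call a cover *$J$-stable* if both of the following hold.

1. Every $u\in[n]$ is the position of some member of $\mathcal B$.
2. Moving one entry to an earlier place, while keeping the order of the others, never decreases $\Phi_J$.

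Any cover can be made $J$-stable by repeatedly deleting an entry that violates the first condition or making a move that violates the second. A deletion shortens the cover and increases no position. A move decreases the nonnegative integer $\Phi_J$. The process therefore ends. Its result uses only entries of the original cover and has no larger $\Phi_J$. The stable cover of the empty family is empty.

**Lemma A.1.** *Let $j\ge0$ and $J=\max(j,1)$, and let $o$ be a $J$-stable cover of $\mathcal B$ of length $n$. For $t\in[n]$, put*

$$o^{<t}=(o_1,\dots,o_{t-1}),\qquad\mathcal B_t=\{A\in\mathcal B:\ o_t\in A,\ p_o(A)<t\}.$$

*Then*

$$\Phi_{j+1}(o^{<t},\mathcal B_t)+\varphi_{j+1}(t)\le\Phi_j(o,\mathcal B).$$

*Proof.* For $u\in[t]$, define

$$n_u=\#\{A\in\mathcal B:\ p_o(A)=u\},\qquad g_u=\#\{A\in\mathcal B:\ o_t\in A,\ p_o(A)\ge u\},$$

$$w_u=\varphi_J(u+1)-\varphi_J(u)=\binom{u+J-1}{J-1}.$$

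Move $o_t$ to the place $s\le t$. A set whose position lies outside $[s,t]$ keeps its position. A set with position $p\in[s,t]$ moves to $s$ if it contains $o_t$, and to $p+1$ otherwise.

To compute the change in $\Phi_J$, first send every set with position $p\in[s,t]$ to $p+1$. This adds $\sum_{u=s}^tw_un_u$. Then send those that contain $o_t$ from $p+1$ to $s$, which subtracts $\sum_{u=s}^pw_u$ for each of them. Every set containing $o_t$ has position at most $t$, so the total subtracted is $\sum_{u=s}^tw_ug_u$. Stability gives

$$\sum_{u=s}^tw_u(n_u-g_u)\ge0\qquad\text{for every }s\in[t],\tag{A.2}$$

with equality for $s=t$.

Let $c_u=\varphi_j(u)/w_u$ for $u\ge1$, and let $c_0=0$. For $u\ge1$, we have $c_u=u/j$ if $j\ge1$ and $c_u=1$ if $j=0$. In both cases the sequence is nondecreasing. Multiplying (A.2) by $c_s-c_{s-1}$ and summing over $s$ yields

$$\sum_{u=1}^t\varphi_j(u)\,g_u\le\sum_{u=1}^t\varphi_j(u)\,n_u\le\Phi_j(o,\mathcal B).$$

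By (A.1), the left-hand side equals

$$\sum_{A\in\mathcal B,\ o_t\in A}\varphi_{j+1}(p_o(A))=\Phi_{j+1}(o^{<t},\mathcal B_t)+n_t\,\varphi_{j+1}(t).$$

The first stability condition gives $n_t\ge1$, which proves the lemma. $\square$

### A.2. The Recursion

We build a rooted tree. A node $v$ of depth $j$ carries a set $S_v$ of $j$ elements, a family $\mathcal A_v\subseteq\mathcal A$, and a $\max(j,1)$-stable cover $o^v$ of $\mathcal A_v$ with no entry in $S_v$.

The root carries $\emptyset$, the family $\mathcal A$, and any $1$-stable cover. A node $v$ with cover $o=o^v$ of length $n$ has one child $v'$ for each $t\in[n]$, with

$$S_{v'}=S_v\cup\{o_t\},\qquad\mathcal A_{v'}=\{A\in\mathcal A_v:\ o_t\in A,\ p_o(A)<t\}.$$

The cover $o^{v'}$ is obtained by making $o^{<t}$ a $(j+1)$-stable cover of $\mathcal A_{v'}$. Covers get shorter along each branch, so the tree is finite.

Let $\mathcal S$ consist of the sets $S_v$ of all nodes. These sets are distinct. They grow strictly along a branch, and every set in the subtree of the $t$-th child contains $o_t$ but no later entry of $o$.

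**Correctness.** We claim that

$$\mathcal A_v=\{A\in\mathcal A:\ S_v\subseteq A\text{ and }A\text{ meets }o^v\}.\tag{A.3}$$

This holds at the root. If it holds at $v$, then the $t$-th child satisfies

$$\mathcal A_{v'}=\{A\in\mathcal A:\ S_{v'}\subseteq A\text{ and }A\text{ meets }o^{<t}\}.\tag{A.4}$$

The sequence $o^{v'}$ covers this family and uses only entries of $o^{<t}$. Hence a member of $\mathcal A$ that contains $S_{v'}$ meets $o^{v'}$ exactly when it meets $o^{<t}$. This proves (A.3) at $v'$.

For $A\in\mathcal A\cup\{\emptyset\}$, define

$$\rho_v(A)=\mathbb 1[S_v\subseteq A],\qquad e_v(A)=\mathbb 1[S_v\subseteq A\text{ and }A\text{ avoids }o^v].$$

By the equivalence just shown, the $t$-th child has $e_{v'}(A)=1$ exactly when $S_v\subseteq A$ and $o_t$ is the first entry of $o^v$ in $A$. Therefore

$$\rho_v=e_v+\sum_{v'\text{ child of }v}e_{v'}.\tag{A.5}$$

Let $Q_k$ be the sum of $e_v$ over the nodes of depth $k$. Then $Q_0(A)=\mathbb 1[A=\emptyset]$, and (A.5) telescopes to

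$$\sum_{v:\ |S_v|\le k}(-1)^{|S_v|}\rho_v=Q_0+(-1)^kQ_{k+1}.$$

Since $Q_{k+1}\ge0$, this proves (6). Since $Q_{k+1}=0$ for large $k$, it also proves (5).

**Size.** A node of depth $k$ is determined by the child indices $t_1,\dots,t_k$ on its branch. The cover of a child with index $t$ has length at most $t-1$, so $t_1>\dots>t_k$.

Let $\Psi_j=\Phi_j(o^v,\mathcal A_v)$ for the node $v$ of depth $j$ on this branch. For $j\ge1$, stabilization at that node does not increase $\Phi_j$. Lemma A.1 therefore gives

$$\Psi_j+\varphi_j(t_j)\le\Psi_{j-1}.$$

Summing over $j$ and using $\Psi_0\le N-1$ and $\Psi_k\ge0$ gives (3). Each node thus has its own admissible sequence, and $|\mathcal S|\le B(N)$. The next lemma completes the proof of Theorem 3.2.

### A.3. Counting Admissible Sequences

**Lemma A.2.** *Every admissible sequence has length at most $D$, and (4) holds.*

*Proof.* A sequence of length $k$ has $t_j\ge k-j+1$. Hence (3) gives

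$$N-1\ge\sum_{j=1}^k\binom kj=2^k-1,$$

so $k\le D$. Since $\binom{t_j+j-1}{j}\ge t_j^j/j!$, it also gives

$$t_j\le jN^{1/j}.\tag{A.6}$$

Let $N$ be large, and put $h=\ln N$ and $a_0=\lceil h/\ln h\rceil\le h$. Fix the length $k$. By (A.6), the number of choices for the entries with index at most $a_0$ is at most

$$\prod_{j=1}^{a_0}jN^{1/j}\le a_0^{a_0}N^{1+\ln a_0}\le h\,N^{2+\ln h}.$$

Divide the remaining indices into blocks $(a,2a]\cap[k]$, where $a=a_0,2a_0,4a_0,\dots$ and $a<k$. The entries in one block are decreasing and smaller than $t_a\le aN^{1/a}$. They are therefore determined by a subset of size at most $a$ of $[n_a]$, where $n_a=\lfloor aN^{1/a}\rfloor\ge a$. There are at most $(en_a/a)^a\le e^aN$ such subsets.

There are at most $1+\log_2(D/a_0)=O(\ln\ln h)$ blocks, and their values of $a$ sum to less than $2D$. Summing over $k\le D$ gives

$$B(N)\le(D+1)\,h\,N^{2+\ln h}\,e^{2D}\,N^{O(\ln\ln h)}.$$

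Since $e^{2D}\le N^3$, this is (4). $\square$

## B. Proof of Theorem 3.1

A *rule* is a conjunction that fixes the values of at most $D$ features. We identify it with its vector of values in $\{0,1\}^N$. Write $B=B(N)$, and let $\boldsymbol u_i$ be the $i$-th unit vector.

For each $i$, consider the recursion of Appendix A.2 for the sets

$$A_{i'}=\{s:\ x_{i',s}\ne x_{i,s}\},\qquad i'\ne i,$$

with record $i$ represented by $\emptyset$. Then $\rho_v$ and $e_v$ are vectors indexed by the records. Each $\rho_v$ is a rule on the features $S_v$, and $e_{\rm root}=\boldsymbol u_i$.

Let $b(v)$ count the admissible sequences that begin with the index sequence of $v$, including that sequence itself. Then

$$b({\rm root})=B,\qquad b(v)\ge1+\sum_{v'\text{ child of }v}b(v').\tag{B.1}$$

### B.1. Selection of the Rules

We use the determinant exchange procedure for barycentric spanners (Awerbuch & Kleinberg, 2008). The recursion supplies each exchange without being built in full.

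Start with $\boldsymbol V=\boldsymbol I/(3B)$. While some $i$ has $\|\boldsymbol V^{-1}\boldsymbol u_i\|_\infty>2B$, descend from the root of the $i$-th recursion, maintaining

$$\|\boldsymbol V^{-1}e_v\|_\infty>2b(v).\tag{B.2}$$

Stop at $v$ if $\|\boldsymbol V^{-1}\rho_v\|_\infty>2$. Otherwise, move to a child that satisfies (B.2). Such a child exists, because if there were none, (A.5) and (B.1) would give

$$\|\boldsymbol V^{-1}e_v\|_\infty\le2+2\sum_{v'\text{ child of }v}b(v')\le2b(v).$$

The descent therefore stops within $D$ steps. Choose a coordinate of $\boldsymbol V^{-1}\rho_v$ whose absolute value exceeds $2$, and replace the corresponding column of $\boldsymbol V$ by $\rho_v$.

By Cramer's rule, each exchange more than doubles $|\det\boldsymbol V|$. The determinant starts at $(3B)^{-N}$, and Hadamard's inequality bounds it by $N^{N/2}$. There are thus at most $N\log_2(3B\sqrt N)$ exchanges.

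At termination, every entry of $\boldsymbol V^{-1}$ has absolute value at most $2B$. No initial column remains, since a column $\boldsymbol u_i/(3B)$ would give $\|\boldsymbol V^{-1}\boldsymbol u_i\|_\infty=3B$. The columns are therefore rules $\rho_1,\dots,\rho_N$, and the operator norm of $\boldsymbol V^{-1}$ is at most $2BN$. Hence

$$\sum_{c=1}^N\rho_c\rho_c^\top=\boldsymbol V\boldsymbol V^\top\succeq\frac{\boldsymbol I}{4N^2B^2}.\tag{B.3}$$

The algorithm returns the feature sets $S_1,\dots,S_N$ of these rules.

### B.2. Computational Complexity

The value $b(v)$ depends only on the depth, the last index and the unused part of the bound in (3). Dynamic programming over these $O(DN^2)$ states computes all the values. By (4), they have polylogarithmic bit length.

At a root, deleting unused entries leaves a cover of length less than $N$ with $\Phi_1\le N^2$. At a node of depth $j\ge1$, Lemma A.1 gives $\Phi_j\le N-1$ before stabilization. Each stabilization therefore makes polynomially many moves, and each move is found by trying at most $N^2$ candidates.

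A descent constructs at most $DN+1$ nodes, and their vectors $e_v$ are computed directly from the definition. The matrix $3B\boldsymbol V$ has integer entries bounded by $3B$, so exact inversion takes polynomial time. The total time is polynomial in $N$ and $F$.

### B.3. From Rules to the NTK

By Theorem 2.1, the $2^{|S|}$ leaves of an oblivious architecture $S$ together contribute the kernel

$$\prod_{s\in S}2\mathcal T_s=\prod_{s\in S}\big(q_-+\kappa\,\mathbb 1[x_s=x'_s]\big).$$

Every term in the expansion of this product is positive semidefinite. The product therefore dominates its term $\kappa^{|S|}\mathbb 1[\boldsymbol x_S=\boldsymbol x'_S]$ in the semidefinite order.

The matrix of $\mathbb 1[\boldsymbol x_S=\boldsymbol x'_S]$ is the sum of $\rho\rho^\top$ over all rules $\rho$ that fix exactly the features in $S$. Since $\kappa<1$, the leaf contribution of $S_c$ dominates $\kappa^D\rho_c\rho_c^\top$.

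Averaging over $c$ and applying (B.3) shows that the leaf contribution of the mixture dominates $\lambda_N\boldsymbol I$. The other terms in (2) are positive semidefinite under both AAA and AAI. The asymptotic estimate follows from (4) and $\kappa^D\ge N^{-\log_2(1/\kappa)}$. $\square$

## C. Proof of Corollary 3.3

We follow the standard lazy training argument (Du et al., 2019; Chizat et al., 2019). Write $\lambda=\lambda_N$, which is less than $1$. The leaf parameters contribute to $\boldsymbol J\boldsymbol J^\top$ the matrix

$$G_{ii'}(\boldsymbol\theta)=\frac1M\sum_{m=1}^M\prod_d\big(\sigma_{m,d,i}\,\sigma_{m,d,i'}+(1-\sigma_{m,d,i})(1-\sigma_{m,d,i'})\big),$$

where $\sigma_{m,d,i}$ is the decision function at depth $d$ of tree $m$ on input $\boldsymbol x_i$. We always have $\boldsymbol J\boldsymbol J^\top\succeq\boldsymbol G$. At initialization, $\mathbb E\boldsymbol G$ is the limiting leaf contribution, so Theorem 3.1 gives $\mathbb E\boldsymbol G\succeq\lambda\boldsymbol I$.

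Each entry of $\boldsymbol G(\boldsymbol\theta_0)$ averages $M$ independent variables in $[0,1]$. Thus $\mathbb E\|\boldsymbol G(\boldsymbol\theta_0)-\mathbb E\boldsymbol G\|_{\rm F}^2\le N^2/M$. Each initial prediction has mean zero and variance $\mathbb EG_{ii}\le1$, so $\mathbb E\|\boldsymbol r_0\|^2\le2N$. By Markov's inequality, with probability at least $1-\delta$,

$$\|\boldsymbol G(\boldsymbol\theta_0)-\mathbb E\boldsymbol G\|\le N\sqrt{\frac2{\delta M}}\le\frac\lambda8,\qquad\|\boldsymbol r_0\|^2\le\frac{4N}\delta.$$

Since $|\dot\sigma|\le\alpha$, each factor in the product defining $G_{ii'}$ has gradient norm at most $2\alpha\sqrt{F'+\beta^2}$. The factors lie in $[0,1]$ and use disjoint parameters, so the product is $\Lambda$-Lipschitz. The Cauchy–Schwarz inequality over the trees gives

$$\|\boldsymbol G(\boldsymbol\theta)-\boldsymbol G(\boldsymbol\theta_0)\|\le\frac{N\Lambda}{\sqrt M}\|\boldsymbol\theta-\boldsymbol\theta_0\|.\tag{C.1}$$

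Consider the maximal initial time interval on which $\boldsymbol G\succeq(\lambda/2)\boldsymbol I$. If $\boldsymbol r=0$, the flow is stationary. Otherwise, on this interval,

$$-\frac{d\|\boldsymbol r\|}{d\tau}=\frac{\|\boldsymbol J^\top\boldsymbol r\|^2}{N\|\boldsymbol r\|}\ge\max\left\{\frac\lambda{2N}\|\boldsymbol r\|,\ \sqrt{\frac\lambda2}\,\Big\|\frac{d\boldsymbol\theta}{d\tau}\Big\|\right\}.$$

The second bound gives $\|\boldsymbol\theta_\tau-\boldsymbol\theta_0\|\le\sqrt{8N/(\lambda\delta)}$. By (C.1) and the choice of $M$, the matrix $\boldsymbol G$ changes by at most $\lambda/8$.

The parameters thus stay bounded and $\boldsymbol G\succeq(3\lambda/4)\boldsymbol I$ throughout the interval. By continuity, the interval is $[0,\infty)$. The first bound now gives the stated decay. $\square$

## D. Proof of Proposition 4.1

For a set $T$ of $D$ features, take the $2^D$ inputs that equal $1$ outside $T$. Add arbitrary further inputs until there are $N$ distinct ones. Let $\boldsymbol z$ equal $2^{-D/2}\prod_{s\in T}x_s$ on the first $2^D$ inputs and zero on the others. It is a unit vector.

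Under AAA, the kernel (2) of a path $\ell$ depends only on the features on that path. Write $\boldsymbol H_\ell$ for its matrix and $\Theta_{\ell,\rm diag}$ for its constant diagonal value.

If the path omits some $s\in T$, flipping $x_s$ in one argument preserves the kernel and changes the sign of $\boldsymbol z$. Hence $\boldsymbol z^\top\boldsymbol H_\ell\boldsymbol z=0$. This applies to every path when the depth is less than $D$, which proves (a).

For any path, $\boldsymbol z^\top\boldsymbol H_\ell\boldsymbol z$ is at most the trace of $\boldsymbol H_\ell$ on the support of $\boldsymbol z$. That trace is $2^D\Theta_{\ell,\rm diag}$. A uniformly random $T$ lies within a given set of at most $D'$ features with probability at most $(D'/F)^D$. Summing over the paths and averaging over the mixture gives

$$\mathbb E_T[\boldsymbol z^\top\boldsymbol H\boldsymbol z]\le(2D'/F)^D\,\Theta_{\rm diag}.$$

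Some $T$ gives a value no larger than this mean, which proves (b). $\square$

## E. Proof of Theorem 4.2

**Construction.** Put

$$n=\Big\lfloor\frac N{\ln^3N}\Big\rfloor,\qquad K=\Big\lfloor\sqrt{\frac{\ln n}{\ln64}}\Big\rfloor,\qquad m=\lceil24Kn\ln n\rceil,\qquad p_k=n^{-1/k}.$$

The family $\mathcal A$ contains all singletons of $[n]$. For each $k=2,\dots,K$, it also contains $m$ independent random sets of *level $k$*, each including every element independently with probability $p_k$. The total number of sets is at most $n+Km\le N-1$ for large $N$.

We require that all these sets be nonempty and that, for every $2\le k\le K$ and every $S\subseteq[n]$ with $|S|\le k$,

$$\tfrac12mp_k^{|S|}\le\#\{\text{sets of level }k\text{ containing }S\}\le2mp_k^{|S|},\tag{E.1}$$

counting with multiplicity. The count is binomial with mean at least $m/n\ge24K\ln n$. By the Chernoff bound, each instance of (E.1) fails with probability at most $2n^{-3K}$, and there are at most $K(n+1)^K$ instances. Each random set is empty with probability at most $e^{-\sqrt n}$. For large $N$, some choice therefore meets all the requirements. Fix it.

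**Growth of the weights.** Given a Bonferroni formula, put

$$f_k(A)=\sum_{S\subseteq A,\ |S|=k}a_S,\qquad W_k=\sum_{|S|=k}a_S.$$

Let $R_k(A)\ge0$ be the left-hand side of (7), with $R_{-1}=0$. Then $f_k=R_k+R_{k-1}$. For $k\ge2$, it follows that

$$f_k\ge R_{k-1}=f_{k-1}-R_{k-2}\ge f_{k-1}-f_{k-2}.$$

Sum this inequality over the sets of level $k$, apply (E.1), and divide by $2mp_k^k$. The result is

$$W_k\ge\frac{W_{k-1}}{4p_k}-\frac{W_{k-2}}{p_k^2}.\tag{E.2}$$

We show by induction that $W_k\ge W_{k-1}/(8p_k)$ for $1\le k\le K$. Applying (7) to the singletons gives $W_1\ge n$, and $W_0=1$. This proves the case $k=1$.

For $2\le k\le K$, the choice of $K$ gives $p_{k-1}/p_k=n^{-1/(k(k-1))}\le1/64$. The induction hypothesis then yields

$$W_{k-2}\le8p_{k-1}W_{k-1}\le\tfrac18p_kW_{k-1}.$$

Substituting this into (E.2) completes the induction. The size of the formula is therefore at least

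$$W_K\ge8^{-K}n^{1+1/2+\dots+1/K}\ge8^{-K}n^{\ln K}=N^{(1/2-o(1))\ln\ln N}.\qquad\square$$

## F. Proof of Corollary 4.3

**(a)** Fix $\boldsymbol x$ in the support of $g$. Apply Theorem 3.2 to the sets $\{s:\ x'_s\ne x_s\}$ for the other support points $\boldsymbol x'$. By (5),

$$g(\boldsymbol x)=\sum_{S\in\mathcal S}(-1)^{|S|}\sum_{\boldsymbol x'}g(\boldsymbol x')\prod_{s\in S}\mathbb 1[x'_s\ne x_s].$$

Each inner sum adds up some of the values of $g_S$, so its absolute value is at most $\|g_S\|_1$.

**(b)** Write $P(\boldsymbol z)=\sum_Tc_T\prod_{s\in T}z_s$ and fix $T_0$ with $c_{T_0}\ne0$. Apply Theorem 3.2, with $U=T_0$, to the sets $T_0\setminus T$ for which $T\subsetneq T_0$ and $c_T\ne0$. For $S\subseteq T_0$,

$$P(\mathbb 1_{T_0\setminus S})=\sum_{T\subseteq T_0}c_T\,\mathbb 1[S\subseteq T_0\setminus T].$$

Equation (5) then gives $c_{T_0}=\sum_{S\in\mathcal S}(-1)^{|S|}P(\mathbb 1_{T_0\setminus S})$, and hence $|c_{T_0}|\le B(N)$.

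**(c)** Apply Theorem 3.2 to the sets $A_y=\{x\in L:\ \hat0<x\le y\}$ for $y\ne\hat0$. A set $S\subseteq L\setminus\{\hat0\}$ lies in $A_y$ exactly when $\bigvee S\le y$. By (5), the function

$$\nu(x)=\sum_{S\in\mathcal S,\ \bigvee S=x}(-1)^{|S|}$$

satisfies $\sum_{x\le y}\nu(x)=\mathbb 1[y=\hat0]$ for every $y$. This recursion defines $\mu_L(\hat0,\cdot)$. Therefore $\sum_x|\mu_L(\hat0,x)|\le|\mathcal S|\le B(N)$. $\square$

## G. Limitations

We have not proved a polynomial eigenvalue bound. Theorem 4.2 concerns Bonferroni formulas only, and it does not rule out a polynomial bound for the NTK or for unrestricted inclusion–exclusion formulas. For the latter, the worst-case total coefficient size lies between the lower bound $N^{2-o(1)}$ of Goaoc et al. (2015) and $B(N)$.

The guarantees concern fitting the training data and make no claim about generalization. Numerical features must be binarized as in Section 3.1. Without such preprocessing, two nearly equal inputs make the smallest eigenvalue arbitrarily small at fixed $\alpha$. The ensemble size in Corollary 3.3 is a worst-case sufficient condition and is far larger than the sizes used in practice.
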